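\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\blockdiag}{blockdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Stability Proof for Distributed Filtering Under\\ Switching Sensor Networks and Quantized Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the mean square stability theorem of He, Xue, Zhang and Fang for their extended state based distributed Kalman filter. The extended system is bounded and uniformly collectively observable, the network is uniformly jointly strongly connected, and the disturbances obey second moment bounds. As in the original theorem, the noise bounds and nonzero weights stay away from zero, and the tuning parameters stay away from zero and infinity. The proof has two parts. One Cauchy--Schwarz inequality bounds the error in the norm defined by the filter's own matrices. These matrices are bounded because a rescaled limit would otherwise contain a nonzero unobservable subspace. No transition matrix is inverted and no independence is used, so the nonsingularity and independence hypotheses of the original theorem can be dropped. The same argument covers the event-triggered filter below an explicit threshold. It does not give a numerical value for the error bound.
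\end{abstract}

\noindent\textbf{Key words:} Sensor network; Distributed Kalman filtering; Mean square stability; Singular transition matrix; Quantized communications

\section{Introduction}

A sensor network can often track a process that none of its members can observe alone. A common method lets each sensor run a Kalman filter and merge its neighbors' estimates by covariance intersection \cite{JU}. The first question about such a filter is whether every sensor keeps a bounded mean square error.

For time-invariant systems on fixed networks, stability under collective observability was established in \cite{BC14}. Later work treated nonlinear systems \cite{BC16}, time-varying networks \cite{WR}, and convergence of the coupled Riccati recursions \cite{QDDS}. A compact recent proof for time-varying systems and networks is given in \cite{HCSY}. These results assume invertible transition matrices. In \cite{HXF}, invertibility was required only on recurring time windows of sufficient length.

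Uncertain dynamics, biased observations and quantized messages were added by He, Xue, Zhang and Fang \cite{HXZF}. Their main result, \cite[Theorem 4.1]{HXZF}, states that an extended state based filter is mean square stable over switching networks, again given recurring nonsingular windows.

The stability proofs in \cite{BC14,HXF,HXZF,HCSY} share one plan. The filter's matrix $P$ is shown to dominate the error covariance. The process noise is absorbed into a multiple of $APA^T$, which gives a linear inequality for $P^{-1}$ involving $A^{-1}$. This inequality is unrolled until a product of adjacency matrices has positive entries, and the resulting sum is compared with the observability Gramian. In \cite{HXF,HXZF}, further estimates bridge the gaps between the nonsingular windows. The present paper uses none of these steps.

The contributions are as follows. All of them assume bounded system matrices, second moment bounds with nondegenerate noise bounds, uniform joint connectivity with weights bounded below, uniform collective observability, and tuning parameters bounded away from zero and infinity (Assumptions \ref{as:net}--\ref{as:par}).
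\begin{enumerate}
\item We prove \cite[Theorem 4.1]{HXZF} from one deterministic inequality and a dimension count. The transition matrices may be singular at every step, and the disturbances may be arbitrarily correlated. Remark \ref{rem:hyp} matches the hypotheses with those of \cite{HXZF}.
\item With one extra term, the same proof gives stability of the event-triggered filter for thresholds below an explicit constant.
\item If the noises and quantization errors also have zero mean, and the means of the biases and of the increments of the uncertain dynamics decay, the same inequality gives asymptotic unbiasedness of the time-driven filter.
\end{enumerate}

Table \ref{tab:comp} compares the two routes. The new route also avoids two steps in \cite{HXZF} that do not follow from the hypotheses stated there (Examples \ref{ex:slow} and \ref{ex:corr}). Its cost is that the bound on $P$ is not explicit.

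\begin{table}[ht]
\centering
\caption{Steps of the earlier proofs and their replacements}\label{tab:comp}
\smallskip
{\small
\begin{tabular}{|l|l|l|}
\hline
Issue & Earlier proofs & This paper\\\hline
Error versus $P$ & orthogonality of the noises & one pathwise inequality\\\hline
Noise and rounding in $P$ & lower bound on $P$, inversion of $A$ & vanish on rescaling\\\hline
Network & positive products of adjacency matrices & inclusions along links\\\hline
Singular steps & excluded, or bridged between windows & no separate treatment\\\hline
\end{tabular}}
\end{table}

The tools themselves are classical. The Lyapunov function $e^TP^{-1}e$ is used in \cite{RGYU,BC14,BC16}, and in \cite{HXZF} for the mean error. Its convexity under fusion is \cite[Lemma 2]{BC14}, and contraction by inflating $P$ is the idea of exponential data weighting \cite{And}. Rescaling an unbounded sequence is a standard compactness device, and dimensions stabilize here as they do in Fitting's lemma. We know of no earlier use of the last two ideas to bound the matrices of a distributed filter.

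Sections 2 and 3 state the model and the filter. Section 4 proves the main theorem, and Section 5 treats event-triggered updates. Section 6 contains three examples, and Section 7 concludes. The one lemma is proved in the Appendix.

\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\im M$ for the range of $M$, and $E\{\cdot\}$ for expectation. Symmetric matrices are ordered by semidefiniteness. For $P>0$, put $|x|_P^2=x^TP^{-1}x$.

\section{Model Description and Preliminaries}

\subsection{Network topology and definitions}
The sensors form the set $\mathcal V=\{1,\dots,N\}$. At time $k$, the network is given by a deterministic row stochastic matrix $[a_{i,j}(k)]$ with positive diagonal. Sensor $i$ hears the sensors in $\mathcal N_i(k)=\{j: a_{i,j}(k)>0\}$, a set that contains $i$.

\begin{assumption}\label{as:net}
Every nonzero weight is at least a constant $a>0$. There is an integer $h$ such that, for every $k$, the links used at times $k,\dots,k+h$ form a strongly connected digraph.
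\end{assumption}

\begin{definition}
A filter with errors $e_{k,i}$ is \textbf{stable} if $\sup_{k,i}E\{\|e_{k,i}\|^2\}<\infty$. Equivalently, the matrices $E\{e_{k,i}e_{k,i}^T\}$ are uniformly bounded.
\end{definition}

\subsection{Model and assumptions}
The system is
\[
x_{k+1}=\bar A_kx_k+\bar G_kf_k+\bar\omega_k,\qquad
y_{k,i}=\bar H_{k,i}x_k+b_{k,i}+v_{k,i},\quad i\in\mathcal V.
\]
Here $x_k\in\mathbb R^n$ is the state, $f_k=f(x_k,k)\in\mathbb R^p$ is the uncertain dynamics, and $y_{k,i}\in\mathbb R^{m_i}$ is an observation with bias $b_{k,i}$. The noises are $\bar\omega_k$ and $v_{k,i}$. Put $u_k=f_{k+1}-f_k$.

\begin{assumption}\label{as:bd}
The deterministic matrices $\bar A_k$, $\bar G_k$ and $\bar H_{k,i}$ are uniformly bounded.
\end{assumption}

\begin{assumption}\label{as:mom}
The initial estimation errors have finite second moments, and
\[
E\{\bar\omega_k\bar\omega_k^T\}\le Q_k,\quad E\{u_ku_k^T\}\le\hat Q_k,\quad
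E\{b_{k,i}b_{k,i}^T\}\le B_{k,i},\quad E\{v_{k,i}v_{k,i}^T\}\le R_{k,i}.
\]
For some $c_0>0$, we have $c_0^{-1}I\le Q_k\le c_0I$, $c_0^{-1}I\le\hat Q_k\le c_0I$ and $R_{k,i}\ge c_0^{-1}I$.
\end{assumption}

\subsection{Quantized communications}
Let $g_j$ round each entry of a vector or matrix to the nearest multiple of $\Delta_j>0$, with ties rounded up. Sensor $j$ sends a matrix $P$ as $g_j(P)$. It sends a vector $z$ as $g_j(z+\xi_{k,j})$, where $\xi_{k,j}$ is a dither.

\begin{assumption}\label{as:dith}
$\sup_{k,j}E\{\|\xi_{k,j}\|^2\}<\infty$.
\end{assumption}

\section{System Reconstruction and Filtering Structure}

\subsection{System reconstruction}
Following \cite{HXZF}, put $\bar n=n+p$ and
\[
X_k=\begin{pmatrix}x_k\\ f_k\end{pmatrix},\quad
w_k=\begin{pmatrix}\bar\omega_k\\ u_k\end{pmatrix},\quad
A_k=\begin{pmatrix}\bar A_k&\bar G_k\\0&I_p\end{pmatrix},\quad
H_{k,i}=\begin{pmatrix}\bar H_{k,i}&0\end{pmatrix}.
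\]
The system becomes
\begin{equation}\label{eq:sys}
X_{k+1}=A_kX_k+w_k,\qquad y_{k,i}=H_{k,i}X_k+b_{k,i}+v_{k,i}.
\end{equation}
Let $\Phi_{t,s}=A_{t-1}\cdots A_s$ with $\Phi_{s,s}=I$, and let $\Gamma_{k,i}=H_{k,i}^T(R_{k,i}+B_{k,i})^{-1}H_{k,i}$. By Assumptions \ref{as:bd} and \ref{as:mom}, both $A_k$ and $\Gamma_{k,i}$ are uniformly bounded.

\begin{assumption}\label{as:obs}
The system \eqref{eq:sys} is uniformly collectively observable: there are $\alpha>0$ and $\bar N\in\mathbb N$ such that, for all sufficiently large $s$,
\begin{equation}\label{eq:obs}
\sum_{i\in\mathcal V}\sum_{t=s}^{s+\bar N}\Phi_{t,s}^T\Gamma_{t,i}\Phi_{t,s}\ge\alpha I .
\end{equation}
\end{assumption}

\subsection{Filtering structure}
The filter has two families of tuning parameters.

\begin{assumption}\label{as:par}
The parameters $\theta_{k,i}\in(\theta_1,\theta_2)$ and $\mu_{k,i}\in(\mu_1,\mu_2)$ are deterministic, where $\theta_1,\theta_2,\mu_1,\mu_2$ are positive constants.
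\end{assumption}

Put $\Lambda_{k,i}=R_{k,i}+(1+\mu_{k,i}^{-1})B_{k,i}$ and $S_{k,i}=H_{k,i}^T\Lambda_{k,i}^{-1}H_{k,i}$. With $\kappa=1+\mu_1^{-1}$, we have $\Lambda_{k,i}\le\kappa(R_{k,i}+B_{k,i})$, and hence $\Gamma_{k,i}\le\kappa S_{k,i}$.

\begin{algo}[{\cite[Algorithm 1]{HXZF}}]\label{alg:1}
Starting from $\hat X_{0,i}$ and a deterministic $P_{0,i}\ge0$, sensor $i$ performs the following steps for $k\ge1$.

\smallskip\noindent\textbf{Prediction:} $\bar X_{k,i}=A_{k-1}\hat X_{k-1,i}$ and
\begin{equation}\label{eq:pred}
\bar P_{k,i}=(1+\theta_{k,i})A_{k-1}P_{k-1,i}A_{k-1}^T+\blockdiag\{Q_{k-1},(1+\theta_{k,i}^{-1})\hat Q_{k-1}\}.
\end{equation}
\textbf{Update:} with the indices $k,i$ omitted,
\[
K=\bar PH^T\Big(H\bar PH^T+\frac{\Lambda}{1+\mu}\Big)^{-1},\quad
\tilde X=\bar X+K(y-H\bar X),\quad \tilde P=(1+\mu)(I-KH)\bar P .
\]
\textbf{Quantization:} $(\mathcal X_{k,ii},\mathcal P_{k,ii})=(\tilde X_{k,i},\tilde P_{k,i})$, and for $j\in\mathcal N_i(k)\setminus\{i\}$,
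\[
\mathcal X_{k,ij}=g_j(\tilde X_{k,j}+\xi_{k,j}),\qquad
\mathcal P_{k,ij}=g_j(\tilde P_{k,j})+\bar n\Delta_j(\Delta_j+\tfrac12)I .
\]
\textbf{Local fusion:}
\begin{equation}\label{eq:fus}
P_{k,i}^{-1}=\sum_{j\in\mathcal N_i(k)}a_{i,j}(k)\mathcal P_{k,ij}^{-1},\qquad
\hat X_{k,i}=P_{k,i}\sum_{j\in\mathcal N_i(k)}a_{i,j}(k)\mathcal P_{k,ij}^{-1}\mathcal X_{k,ij}.
\end{equation}
\end{algo}

The definition of $K$ gives $K\Lambda=\tilde PH^T$. Multiplying out with this identity yields the two usual forms of the Kalman update,
\begin{equation}\label{eq:upd}
\tilde P=(1+\mu)(I-KH)\bar P(I-KH)^T+K\Lambda K^T,\qquad
\tilde P^{-1}=(1+\mu)^{-1}\bar P^{-1}+S .
\end{equation}
Rounding changes each entry by at most $\Delta_j/2$, so it changes a symmetric matrix by at most $\bar n\Delta_j/2$ in norm. Thus
\begin{equation}\label{eq:quant}
\tilde P_{k,j}+\bar n\Delta_j^2I\le\mathcal P_{k,ij}\le\tilde P_{k,j}+\bar n\Delta_j(\Delta_j+1)I,\qquad j\ne i .
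\end{equation}
By induction, $\bar P_{k,i}$, $\tilde P_{k,i}$, $\mathcal P_{k,ij}$ and $P_{k,i}$ are deterministic and positive definite for $k\ge1$.

\begin{remark}\label{rem:hyp}
The hypotheses of \cite[Theorem 4.1]{HXZF} imply Assumptions \ref{as:net}--\ref{as:par}, with $h=2k^0$ in the notation of that paper. Three points of its wording are read as its own proofs use them.
\begin{enumerate}
\item Its Assumption 2.1 prints $\sup_kR_{k,i}>0$, while its Appendix E uses a uniform lower bound. The theorem is false without such a bound (Example \ref{ex:R}).
\item Its Assumptions 2.4 and 3.1 hold with common constants. Together they are then the Schur complement form of \eqref{eq:obs}, with strict inequality.
\item Its dither has bounded variance, as in its Appendix C.
\end{enumerate}
Its nonsingular windows, the condition $L>\max\{k^0,N\}+\bar N$ on their length, and its independence and martingale conditions are not needed below.
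\end{remark}

\section{Distributed filter: time-driven update}

\subsection{Error recursion}
Let $e_{k,i}=\hat X_{k,i}-X_k$. The quantization error $q_{k,j}=g_j(\tilde X_{k,j}+\xi_{k,j})-\tilde X_{k,j}$ satisfies $\|q_{k,j}\|\le\|\xi_{k,j}\|+\sqrt{\bar n}\,\Delta_j/2$. Put $\Sigma_k=\blockdiag\{Q_k,\hat Q_k\}$ and $\rho=1/(1+\theta_1)<1$. The following lemma is purely algebraic and is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:err}
Under Assumptions \ref{as:mom} and \ref{as:par}, for $k\ge2$ and every realization,
\begin{equation}\label{eq:err}
|e_{k,i}|^2_{P_{k,i}}\le\sum_{j\in\mathcal V}a_{i,j}(k)\Big(\rho\,|e_{k-1,j}|^2_{P_{k-1,j}}+d_{k,j}\Big),
\end{equation}
where $d_{k,j}=|w_{k-1}|^2_{\Sigma_{k-1}}+|b_{k,j}+v_{k,j}|^2_{R_{k,j}+B_{k,j}}+\|q_{k,j}\|^2/(\bar n\Delta_j^2)$.
\end{lemma}

\subsection{Stability}

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:sys} with Algorithm \ref{alg:1}. Under Assumptions \ref{as:net}--\ref{as:par},
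\[
\sup_{k,i}\|P_{k,i}\|<\infty\qquad\text{and}\qquad\sup_{k,i}E\{\|e_{k,i}\|^2\}<\infty .
\]
\end{theorem}

\begin{proof}
1) \emph{It suffices to bound the matrices.} Since $E\{|z|_P^2\}=\tr(P^{-1}E\{zz^T\})$, the first two terms of $d_{k,j}$ have expectations at most $\bar n$ and $2m_j$. With Assumption \ref{as:dith}, this gives $E\{d_{k,j}\}\le d$ for a constant $d$. Let $V_k=\max_iE\{|e_{k,i}|^2_{P_{k,i}}\}$. Then $V_1<\infty$, because $e_{1,i}$ is a linear combination of square integrable vectors, and \eqref{eq:err} gives $V_k\le\rho V_{k-1}+d$. So $V_k$ is bounded. As $E\{\|e_{k,i}\|^2\}\le V_k\|P_{k,i}\|$, it remains to bound $\lambda_k=\max_i\|P_{k,i}\|$.

\smallskip
2) \emph{Two inequalities.} Keeping one term in \eqref{eq:fus} gives $P_{k,i}\le a^{-1}\mathcal P_{k,ij}$ for $j\in\mathcal N_i(k)$. Bound the right side by \eqref{eq:quant}, then by $\tilde P_{k,j}\le(1+\mu_2)\bar P_{k,j}$ from \eqref{eq:upd}, and then by \eqref{eq:pred}. For a constant $c$, this gives
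\begin{equation}\label{eq:I}
P_{k,i}\le c\,(A_{k-1}P_{k-1,j}A_{k-1}^T+I),\qquad j\in\mathcal N_i(k).
\end{equation}
Keeping the term $j=i$ gives $P_{k,i}^{-1}\ge a\tilde P_{k,i}^{-1}\ge aS_{k,i}$. Hence
\begin{equation}\label{eq:II}
\Gamma_{k,i}\le\kappa a^{-1}P_{k,i}^{-1}.
\end{equation}

3) \emph{Rescaling.} Suppose that $\lambda_k$ is unbounded. Choose times $k_r\to\infty$ with $\lambda_{k_r}=\max_{k\le k_r}\lambda_k\to\infty$. By boundedness and a diagonal argument, we may assume that for every integer $t\le0$ and every $i$,
\[
P_{k_r+t,i}/\lambda_{k_r}\to\Pi_{t,i},\qquad A_{k_r+t}\to A^*_t,\qquad\Gamma_{k_r+t,i}\to\Gamma^*_{t,i},
\]
and that $\mathcal N_i(k_r+t)$ eventually equals a set $\mathcal N_i^*(t)$. Then $\Pi_{t,i}\ge0$ and $\max_i\|\Pi_{0,i}\|=1$. Connectivity and \eqref{eq:obs} concern windows of fixed length, so they also hold for the limits.

Divide \eqref{eq:I} by $\lambda_{k_r}$, and multiply \eqref{eq:II} on the left and right by $P_{k,i}/\lambda_{k_r}$. At $k=k_r+t$, the limits are
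\[
\Pi_{t,i}\le cA^*_{t-1}\Pi_{t-1,j}A^{*T}_{t-1}\quad(j\in\mathcal N^*_i(t)),\qquad\Pi_{t,i}\Gamma^*_{t,i}\Pi_{t,i}=0 .
\]
Let $U_{t,i}=\im\Pi_{t,i}$. Since $0\le Y\le Z$ implies $\im Y\subseteq\im Z$, we obtain
\begin{align}
U_{t,i}&\subseteq A^*_{t-1}U_{t-1,j},&&j\in\mathcal N^*_i(t),\label{eq:inc}\\
x^T\Gamma^*_{t,i}x&=0,&&x\in U_{t,i}.\label{eq:ker}
\end{align}

4) \emph{The subspaces agree in the distant past.} Taking $j=i$ in \eqref{eq:inc} gives $\dim U_{t,i}\le\dim U_{t-1,i}\le\bar n$. So there is $t_0\le0$ such that each $\dim U_{t,i}$ is constant for $t\le t_0$. This forces
\begin{equation}\label{eq:flow}
U_{t,i}=A^*_{t-1}U_{t-1,i},\qquad t\le t_0,\ i\in\mathcal V .
\end{equation}
For $t\le t_0$ and $j\in\mathcal N^*_i(t)$, the inclusion \eqref{eq:inc} now reads $U_{t,i}\subseteq U_{t,j}$. By \eqref{eq:flow}, this inclusion persists at all later times up to $t_0$. Thus, at any time $s\le t_0$, it holds along every link used at times $s-h,\dots,s$. These links form a strongly connected digraph, so $U_{s,1}=\dots=U_{s,N}=:U_s$.

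\smallskip
5) \emph{The common subspace is unobservable.} Let $s=t_0-\bar N$ and $x\in U_s$. By \eqref{eq:flow}, the vector $x_t=A^*_{t-1}\cdots A^*_sx$ lies in $U_t$ for $s\le t\le t_0$. Then \eqref{eq:obs} and \eqref{eq:ker} give
\begin{equation}\label{eq:end}
\alpha\|x\|^2\le\sum_{i\in\mathcal V}\sum_{t=s}^{t_0}x_t^T\Gamma^*_{t,i}x_t=0 .
\end{equation}
So $U_s=\{0\}$. The dimensions do not increase with $t$, so $U_{0,i}=\{0\}$ for all $i$. This contradicts $\max_i\|\Pi_{0,i}\|=1$.
\end{proof}

\begin{remark}
The consistency property $E\{e_{k,i}e_{k,i}^T\}\le P_{k,i}$ of \cite[Lemma 4.1]{HXZF} is neither used nor claimed. Since $ee^T\le|e|_P^2P$, step 1 gives $E\{e_{k,i}e_{k,i}^T\}\le V_kP_{k,i}$, with $\limsup_kV_k\le d/(1-\rho)$. So $P_{k,i}$ is still an online error bound up to an explicit factor.
\end{remark}

\subsection{Asymptotic unbiasedness}
Put $\mathcal M_k=\|E\{u_k\}\|^2+\max_j\|E\{b_{k,j}\}\|^2$.

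\begin{theorem}\label{thm:bias}
Under the conditions of Theorem \ref{thm:main}, suppose that $\bar\omega_k$, $v_{k,j}$ and $q_{k,j}$ have zero mean. Let $\phi_k>0$ satisfy $\liminf_k\phi_k/\phi_{k-1}>\rho$. If $\mathcal M_k=o(\phi_k)$, then $\|E\{e_{k,i}\}\|^2=o(\phi_k)$ for all $i$.
\end{theorem}

\begin{proof}
The error equations in Appendix \ref{app} are linear with deterministic coefficients. Hence the means satisfy them too, and \eqref{eq:err} holds with every vector replaced by its mean. For $z_k=\max_i|E\{e_{k,i}\}|^2_{P_{k,i}}$, this gives $z_k\le\rho z_{k-1}+c_0(\mathcal M_{k-1}+\mathcal M_k)$. Dividing by $\phi_k$, we get $z_k/\phi_k\le\rho'z_{k-1}/\phi_{k-1}+o(1)$ for some $\rho'<1$ and all large $k$. So $z_k=o(\phi_k)$, and the boundedness of $P_{k,i}$ completes the proof.
\end{proof}

\begin{remark}
The error $q_{k,j}$ has zero mean when the dither is independent of the input and has entries uniform on $[-\Delta_j/2,\Delta_j/2)$. The choices $\phi_k=1$, $\phi_k=k^{-M}$ and $\phi_k=\delta^k$ with $\rho<\delta<1$ correspond to the three cases of \cite[Theorem 4.2]{HXZF}. Here $\rho$ takes the place of the constant $\tilde\varrho$ of that paper, and nonsingularity is not required.
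\end{remark}

\section{Distributed filter: event-triggered update}

\subsection{Update scheme}
\begin{algo}[{\cite[Algorithm 2]{HXZF}}]\label{alg:2}
Fix $\tau\ge0$. Proceed as in Algorithm \ref{alg:1}, but carry out the update only when
\[
\lambda_{\max}\Big(S_{k,i}-\frac{\mu_{k,i}}{1+\mu_{k,i}}\bar P_{k,i}^{-1}\Big)>\tau .
\]
Otherwise set $\tilde X_{k,i}=\bar X_{k,i}$ and $\tilde P_{k,i}=\bar P_{k,i}$.
\end{algo}
The test involves only deterministic matrices, so $P_{k,i}$ remains deterministic.

\subsection{Stability}
\begin{theorem}\label{thm:et}
Consider the system \eqref{eq:sys} with Algorithm \ref{alg:2} under Assumptions \ref{as:net}--\ref{as:par}. Let $\gamma=\sup_k\|A_k\|$. If
\[
0\le\tau<\frac{\alpha}{\kappa N\sum_{l=0}^{\bar N}\gamma^{2l}},
\]
then both conclusions of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
A skipped update changes neither the error nor its matrix, so Lemma \ref{lem:err} and \eqref{eq:I} remain valid. If the update is carried out, then $S_{k,i}\le\tilde P_{k,i}^{-1}$. If it is skipped, then $S_{k,i}\le\bar P_{k,i}^{-1}+\tau I=\tilde P_{k,i}^{-1}+\tau I$. Thus \eqref{eq:II} becomes
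\[
\Gamma_{k,i}\le\kappa a^{-1}P_{k,i}^{-1}+\kappa\tau I .
\]
The limit in step 3 is now $\Pi_{t,i}\Gamma^*_{t,i}\Pi_{t,i}\le\kappa\tau\Pi_{t,i}^2$, so \eqref{eq:ker} becomes $x^T\Gamma^*_{t,i}x\le\kappa\tau\|x\|^2$ for $x\in U_{t,i}$. Step 4 uses only \eqref{eq:inc} and is unchanged. The double sum in \eqref{eq:end} is at most $\kappa\tau N\sum_{l=0}^{\bar N}\gamma^{2l}\|x\|^2$, which again forces $x=0$.
\end{proof}

\begin{remark}
This proves the stability assertion of \cite[Theorem 5.1]{HXZF}, with a threshold that does not depend on $a$, $h$ or the quantization steps. The numerical bound in the second half of that theorem, and \cite[Theorem 5.2]{HXZF}, are not treated here.
\end{remark}

\section{Examples}
The proofs above do not depend on this section. The first two examples concern steps of the original proof, and the third concerns Remark \ref{rem:hyp}.

\begin{example}[Slow spreading]\label{ex:slow}
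Take the cycle $1\to2\to3\to4\to1$, with its links active only when $4$ divides $k$. In the notation of \cite{HXZF}, $N=k^0=4$, and the proof there takes products of five consecutive adjacency matrices to have positive entries. But sensor 1 needs three active instants to reach sensor 4, so every product of at most eight consecutive matrices has a zero entry. When $\bar N=1$, the theorem admits nonsingular windows of length $L=6$, and sensor 4 never hears from sensor 1 within such a window. Theorem \ref{thm:main} covers this case.
\end{example}

\begin{example}[Correlated increments]\label{ex:corr}
Take scalars $\bar A_k=1/4$, $\bar G_k=\bar H_{k,i}=1$ and $f(x,k)=x/4$, with independent standard Gaussian noises and initial state. Then $x_{k+1}=x_k/2+\bar\omega_k$, and $u_k=\bar\omega_k/4-x_k/8$ has bounded second moment. However, $E\{u_k\bar\omega_k\}=1/4$, whereas \cite[Appendix C]{HXZF} takes this expectation to be zero. Lemma \ref{lem:err} is unaffected by the correlation.
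\end{example}

\begin{example}[Vanishing observation noise]\label{ex:R}
Take one sensor, $f=0$, $b_k=0$, $B_k=0$, $\varepsilon_k=1/(k+1)$, and
\[
\bar A_k=\begin{pmatrix}2&0&0\\ \varepsilon_k&1&0\\0&0&1\end{pmatrix},\quad
\bar G_k=\begin{pmatrix}0\\0\\1\end{pmatrix},\quad
\bar H_k=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix},\quad
R_k=\diag\{\varepsilon_k^2,1\}.
\]
Let $x_0$, $\bar\omega_k$ and $v_k$ be independent centered Gaussians with covariances $I$, $I$ and $R_k$. For $\bar N=1$, the quadratic form of \eqref{eq:obs} at a vector $z\in\mathbb R^4$ is
\[
z_2^2/\varepsilon_s^2+(\varepsilon_sz_1+z_2)^2/\varepsilon_{s+1}^2+z_3^2+(z_3+z_4)^2\ge\|z\|^2/3 .
\]
The matrices $\bar A_k$ are bounded and uniformly invertible. Yet even with exact knowledge of the last two state coordinates up to time $k$, the least mean square error $\sigma_k$ for the first coordinate obeys $\sigma_{k+1}=4\sigma_k/(1+\varepsilon_k^2\sigma_k)+1$. If $\sigma_k$ were bounded, then $\sigma_{k+1}\ge2\sigma_k+1$ for large $k$, which is impossible. So no filter is stable.
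\end{example}

\section{Conclusion}
Under Assumptions \ref{as:net}--\ref{as:par}, the filter of \cite{HXZF} is stable for two reasons. Covariance inflation contracts the error in the filter's own norm. Any directions in which the filter's matrices blew up would be shared by all sensors, and so would be seen by none. Neither reason involves nonsingularity or independence. An equally short argument giving an explicit bound on $P_{k,i}$ for singular systems would be of interest.

\appendix
\section{Proof of Lemma \ref{lem:err}}\label{app}
For positive definite $P,P_1,\dots,P_m$ and matrices $M_l$ of matching sizes,
\begin{equation}\label{eq:cs}
P\ge\sum_lM_lP_lM_l^T\quad\Longrightarrow\quad\Big|\sum_lM_lx_l\Big|_P^2\le\sum_l|x_l|^2_{P_l}.
\end{equation}
Indeed, with $x=\sum_lM_lx_l$ and $z=P^{-1}x$, the Cauchy--Schwarz inequality gives
\[
|x|_P^2=\sum_l(M_l^Tz)^Tx_l\le\Big(\sum_lz^TM_lP_lM_l^Tz\Big)^{1/2}\Big(\sum_l|x_l|^2_{P_l}\Big)^{1/2}\le|x|_P\Big(\sum_l|x_l|^2_{P_l}\Big)^{1/2}.
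\]
We apply \eqref{eq:cs} once to each stage of the filter. Write $\bar e=\bar X-X$ and $\tilde e=\tilde X-X$.

\smallskip\noindent\emph{Prediction.} Here $\bar e_{k,j}=A_{k-1}e_{k-1,j}-w_{k-1}$, and $\bar P_{k,j}\ge A_{k-1}(\rho^{-1}P_{k-1,j})A_{k-1}^T+\Sigma_{k-1}$ by \eqref{eq:pred}. Hence
\[
|\bar e_{k,j}|^2_{\bar P_{k,j}}\le\rho\,|e_{k-1,j}|^2_{P_{k-1,j}}+|w_{k-1}|^2_{\Sigma_{k-1}}.
\]
\emph{Update.} Here $\tilde e=(I-KH)\bar e+K(b+v)$, and $\tilde P\ge(I-KH)\bar P(I-KH)^T+K(R+B)K^T$ by \eqref{eq:upd}. Hence
\[
|\tilde e_{k,j}|^2_{\tilde P_{k,j}}\le|\bar e_{k,j}|^2_{\bar P_{k,j}}+|b_{k,j}+v_{k,j}|^2_{R_{k,j}+B_{k,j}}.
\]
\emph{Quantization.} For $j\ne i$, we have $\mathcal X_{k,ij}-X_k=\tilde e_{k,j}+q_{k,j}$, and the left inequality of \eqref{eq:quant} gives
\[
|\mathcal X_{k,ij}-X_k|^2_{\mathcal P_{k,ij}}\le|\tilde e_{k,j}|^2_{\tilde P_{k,j}}+\|q_{k,j}\|^2/(\bar n\Delta_j^2).
\]
For $j=i$, this bound holds trivially.

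\smallskip\noindent\emph{Fusion.} For $j\in\mathcal N_i(k)$, put $W_j=a_{i,j}(k)P_{k,i}\mathcal P_{k,ij}^{-1}$. By \eqref{eq:fus}, $e_{k,i}=\sum_jW_j(\mathcal X_{k,ij}-X_k)$ and $P_{k,i}=\sum_jW_j\big(\mathcal P_{k,ij}/a_{i,j}(k)\big)W_j^T$. Hence
\[
|e_{k,i}|^2_{P_{k,i}}\le\sum_{j\in\mathcal N_i(k)}a_{i,j}(k)\,|\mathcal X_{k,ij}-X_k|^2_{\mathcal P_{k,ij}}.
\]
Chaining the four inequalities gives \eqref{eq:err}.\qed

\end{document}
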